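# A Coin-Flipping Proof That One Hidden Layer Realizes Every Deep Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that, on normalized data, the NNGP kernel and the neural tangent kernel of any wide, deep, fully-connected network are also kernels of a network with one hidden layer. The known proofs import their hard step, either as Schoenberg's theorem on positive definite functions or as the completeness of the Hermite polynomials. We give a short proof that imports neither. The hard step becomes a single finite sum over pairs of sign vectors. Multiplied out, this sum is a polynomial with nonnegative coefficients. Read as an average over coin flips, it converges to the kernel. The proof covers all depths, biases and square-integrable activations, and it realizes the kernel exactly.

## 1 Introduction

An infinitely wide fully-connected network (FCN) is summarized by two kernels. The neural network-Gaussian process (NNGP) kernel is its covariance at initialization [1], and the neural tangent kernel (NTK) governs gradient descent [2, 3]. Simon, Anand and DeWeese [4, Theorem 1] found that on normalized data depth produces no new kernels: one hidden layer with a suitable activation function realizes them all.

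The known proofs answer two questions:

1. Why is a deep network's kernel a power series with nonnegative coefficients?
2. Given such a series, which activation function produces it?

The second is settled by one Gaussian expectation. The first holds the difficulty, and it has been settled by citing a theorem about orthogonal expansions.

*We answer the first question by multiplying out a product and applying the weak law of large numbers.*

### 1.1 Summary of Contributions

We first make the routine check that network kernels are continuous and positive semidefinite (PSD) in every dimension (Lemma 1). We then observe that the Bernstein polynomials of any such kernel have nonnegative coefficients, which gives the power series (Proposition 1). This step is our simplification. The classical Hermite construction turns the series into an activation function (Proposition 2), and the theorem follows (Theorem 1). The same polynomials give an explicit algorithm with an error bound.

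### 1.2 Related work

Simon, Anand and DeWeese (2021) [4] cite Schoenberg's theorem [6] for the first question. For the second they use Wick's theorem and invert an infinite triangular matrix. Their later version (2022) [5] still cites Schoenberg, but it builds the activation from Hermite polynomials and also treats shallow networks with both layers trained. The activation functions in our Theorem 1 are the ones in [5].

Daniely, Frostig and Singer (2016) [7] gave the Hermite correspondence between activations and NNGP kernels, and noted that consecutive layers can be merged. Our Proposition 2 is the easy half of that correspondence. The other half expands an arbitrary activation in the Hermite basis, which requires completeness. Composing the resulting series layer by layer (see also [8]) gives the simplest earlier proof we know. Section 3 compares it with ours.

The statement of Proposition 1 is due to Schoenberg (1942) [6], who proved it with ultraspherical polynomials. Christensen and Ressel (1978) [9] used Choquet theory, and Khare [10] surveys other approaches. The closest work is that of Damase and Pascoe (2026) [11, Section 4], who already prove it by passing to the Hamming cube, using estimates for Krawtchouk polynomials. Yang and Salman (2019) [12] diagonalize network kernels on the cube, and our coefficients $a_{n,k}$ are their eigenvalues weighted by multiplicity. Our argument needs no diagonalization and no polynomial estimates.

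Lastly, the individual ingredients are classical. The averaging is from Bernstein's proof of the Weierstrass theorem [13]. The product in Equation (3) is the Boolean noise kernel [14], and the subsequence step is the usual one for generating functions [15]. Khoshnevisan [16] applied the law of large numbers to a different theorem of Schoenberg, on radial functions.

## 2 Theoretical Results

### 2.1 Notation

An FCN with layer widths $n^0,\dots,n^L$ computes

$$
z^1(x)=\frac{\sigma_w}{\sqrt{n^0}}W^1x+\sigma_b b^1,\qquad
z^{l+1}(x)=\frac{\sigma_w}{\sqrt{n^l}}W^{l+1}\phi(z^l(x))+\sigma_b b^{l+1}
$$

and outputs $z^L(x)$. The entries of $W^l$ and $b^l$ are initialized as independent standard Gaussians. The activation $\phi$ and the scales $\sigma_w,\sigma_b$ may differ between layers, though we omit the layer index. As in [4], the data are normalized.

**Assumption 1.** All inputs have length $\sqrt{n^0}$.

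Both kernels are then functions of $\xi=x_1\cdot x_2/n^0\in[-1,1]$.

### 2.2 Kernels of wide networks

Define

$$
V_g[K](\xi)=\mathbb E[g(u)g(v)],
$$

where $(u,v)$ is a centered Gaussian pair with variances $K(1)$ and covariance $K(\xi)$. The infinite-width NNGP kernel $K^L$ and NTK $\Theta^L$ are given by the standard recursions [1–3], which we take as their definition. Starting from $K^1(\xi)=\Theta^1(\xi)=\sigma_w^2\xi+\sigma_b^2$,

$$
K^{l+1}=\sigma_b^2+\sigma_w^2\,V_\phi[K^l], \tag{1}
$$

$$
\Theta^{l+1}=K^{l+1}+\sigma_w^2\,\Theta^l\,V_{\phi'}[K^l]. \tag{2}
$$

We assume only that these expectations are finite at $\xi=1$. That is, $\phi$ is square-integrable under $\mathcal N(0,K^l(1))$, and so is $\phi'$ whenever (2) is used. As with ReLU, $\phi'$ may be the almost-everywhere derivative of a locally absolutely continuous function. If only the readout layer is trained, the last term of (2) is absent and the NTK equals the NNGP kernel.

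Call a function $K:[-1,1]\to\mathbb R$ **admissible** if it is continuous and the matrix $[K(x_i\cdot x_j/n)]_{i,j}$ is PSD for every $n$ and every finite set of points $x_i\in\mathbb R^n$ of length $\sqrt n$. Taking two points shows that $|K(\xi)|\le K(1)$.

**Lemma 1.** *Every $K^l$ and $\Theta^l$ is admissible.*

**Proof.** The functions $1$ and $\xi$ are admissible. Admissibility is preserved by nonnegative combinations, and by products because the entrywise product of PSD matrices is PSD (Schur). By induction, it suffices to show that $V_g[K]$ is admissible when $K$ is admissible and $g\in L^2(\mathcal N(0,K(1)))$.

Let $(z_i)$ be a centered Gaussian vector with covariance $[K(x_i\cdot x_j/n)]$. Then $V_g[K](x_i\cdot x_j/n)=\mathbb E[g(z_i)g(z_j)]$ is a Gram matrix, hence PSD.

The law of $(u,v)$ varies continuously with $\xi$, so $V_g[K]$ is continuous when $g$ is bounded and continuous. Such functions are dense in $L^2$, and Cauchy–Schwarz gives

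$$
|V_g[K](\xi)-V_f[K](\xi)|\le\|g-f\|_2\,(\|g\|_2+\|f\|_2).
$$

So for general $g$, the function $V_g[K]$ is a uniform limit of continuous functions. $\square$

### 2.3 Realizing deep kernels with one hidden layer

Proposition 1 answers the first question of the introduction, Proposition 2 answers the second, and Theorem 1 joins them.

**Proposition 1.** *If $K$ is admissible, then $K(\xi)=\sum_{k\ge0}a_k\xi^k$ on $[-1,1]$, with $a_k\ge0$ and $\sum_k a_k<\infty$.*

**Proof.** Sign vectors in $\mathbb R^n$ have length $\sqrt n$. Consider the polynomial

$$
P_n(\xi)=\sum_{x,y\in\{\pm1\}^n}K\!\left(\frac{x\cdot y}{n}\right)\prod_{i=1}^n\frac{1+\xi x_iy_i}{4}. \tag{3}
$$

First, multiply out the product. Writing $x_S=\prod_{i\in S}x_i$ for $S\subseteq\{1,\dots,n\}$, the coefficient of $\xi^k$ is

$$
a_{n,k}=4^{-n}\sum_{|S|=k}\ \sum_{x,y}K\!\left(\frac{x\cdot y}{n}\right)x_S\,y_S\ \ge\ 0,
$$

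since each inner sum is a value of a PSD quadratic form.

Second, read the product as a probability. For $\xi\in[-1,1]$, its $i$th factor is a probability distribution for $(x_i,y_i)$ under which $x_iy_i$ has mean $\xi$. Hence

$$
P_n(\xi)=\mathbb E\,K\!\left(\frac{\varepsilon_1+\dots+\varepsilon_n}{n}\right), \tag{4}
$$

where the $\varepsilon_i$ are independent signs of mean $\xi$. Thus $\sum_k a_{n,k}=P_n(1)=K(1)$. Since $K$ is continuous, the weak law of large numbers gives $P_n(\xi)\to K(\xi)$.

All the $a_{n,k}$ lie in $[0,K(1)]$. Along a diagonal subsequence, therefore, $a_{n,k}\to a_k\ge0$ for every $k$, and $\sum_k a_k\le K(1)$. For $|\xi|<1$, the bound $|a_{n,k}\xi^k|\le K(1)|\xi|^k$ lets us take the limit term by term, so $K(\xi)=\sum_k a_k\xi^k$. Both sides are continuous on $[-1,1]$, so they also agree at $\pm1$. $\square$

Let $\gamma=\mathcal N(0,1)$, and define the normalized Hermite polynomials $h_k$ by

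$$
e^{sz-s^2/2}=\sum_{k\ge0}h_k(z)\frac{s^k}{\sqrt{k!}}. \tag{5}
$$

**Proposition 2.** *If the $c_k$ are real and $\sum_k c_k^2<\infty$, then $\phi=\sum_k c_kh_k$ converges in $L^2(\gamma)$. For a centered Gaussian pair $(u,v)$ with unit variances and covariance $\xi\in[-1,1]$,*

$$
\mathbb E[\phi(u)\phi(v)]=\sum_k c_k^2\,\xi^k .
$$

**Proof.** The Gaussian $su+tv$ has variance $s^2+t^2+2st\xi$, so

$$
\mathbb E\big[e^{su-s^2/2}\,e^{tv-t^2/2}\big]=e^{st\xi}.
$$

Gaussians have all exponential moments, so we may apply $\partial_s^j\partial_t^k$ under the expectation. At $s=t=0$ this gives

$$
\mathbb E[h_j(u)h_k(v)]=\delta_{jk}\,\xi^k,
$$

which proves the formula for finite sums. At $\xi=1$ it says that the $h_k$ are orthonormal, so the series for $\phi$ converges in $L^2(\gamma)$. Since $u$ and $v$ both have law $\gamma$, the formula passes to the limit by Cauchy–Schwarz. $\square$

**Theorem 1** (Simon, Anand and DeWeese). *Under Assumption 1, let $K$ be the NNGP kernel or the NTK of an infinitely wide FCN of any depth. Then:*

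*(a) $K$ is the NNGP kernel of an FCN with one hidden layer, and it is that network's NTK when only the readout is trained.*

*(b) $K$ is also the NTK of an FCN with one hidden layer in which both layers are trained.*

Part (a) is the theorem of [4], and part (b) is its extension in [5].

**Proof.** By Lemma 1 and Proposition 1, $K(\xi)=\sum_k a_k\xi^k$ with summable $a_k\ge0$. Give the shallow network $\sigma_w=1$ and $\sigma_b=0$, so that its first layer has $K^1(\xi)=\Theta^1(\xi)=\xi$.

(a) Take $\phi=\sum_k\sqrt{a_k}\,h_k$. By (1) and Proposition 2, the network's NNGP kernel is $K$. With the first layer frozen, so is its NTK.

(b) Take $\phi=\sum_k\sqrt{a_k/(k+1)}\,h_k$. Differentiating (5) in $z$ gives $h_k'=\sqrt k\,h_{k-1}$, so the termwise derivative of this series is $\sum_{k\ge1}\sqrt{ka_k/(k+1)}\,h_{k-1}$. Both series converge in $L^2(\gamma)$, hence in $L^1$ on bounded intervals. So $\phi$ has a locally absolutely continuous version whose derivative is the second series. By (2) and Proposition 2, the NTK is

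$$
\sum_{k\ge0}\frac{a_k}{k+1}\xi^k+\xi\sum_{k\ge1}\frac{k\,a_k}{k+1}\xi^{k-1}=K(\xi). \qquad\square
$$

### 2.4 An algorithm that needs no fitting

The algorithm in [4] fits a polynomial to $K$ under nonnegativity constraints. The polynomial $P_n$ meets those constraints automatically, and by (4) it can be computed from $n+1$ values of $K$.

**Algorithm 1:** A polynomial activation of degree at most $n$ for an admissible kernel $K$.

1. Expand
$$
2^{-n}\sum_{j=0}^n\binom nj K\!\left(\frac{2j-n}{n}\right)(1+\xi)^j(1-\xi)^{n-j}=\sum_{k=0}^n a_{n,k}\,\xi^k .
$$
2. Return $\phi_n=\sum_{k=0}^n\sqrt{a_{n,k}}\,h_k$.

The shallow network with activation $\phi_n$ has NNGP kernel $P_n$, which equals $K$ at $\xi=\pm1$. If $\omega$ is the modulus of continuity of $K$, the standard estimate for Bernstein polynomials gives

$$
\sup_{\xi}|P_n(\xi)-K(\xi)|\le 2\,\omega(n^{-1/2}).
$$

Indeed, the average $\bar\varepsilon$ in (4) satisfies $\mathbb E|\bar\varepsilon-\xi|\le n^{-1/2}$, and $|K(\bar\varepsilon)-K(\xi)|\le(1+\sqrt n\,|\bar\varepsilon-\xi|)\,\omega(n^{-1/2})$.

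## 3 Discussion

The proofs differ mainly in how they reach the nonnegative power series.

| Proof | Source of the series | What that step rests on |
|---|---|---|
| [4], [5] | Schoenberg's theorem | Ultraspherical expansions [6], Choquet theory [9], or Krawtchouk estimates [11] |
| Layerwise, following [7, 8] | Expanding each activation and composing the series | Hermite completeness, usually proved by analytic continuation and Fourier uniqueness |
| This paper | Equation (3) | The weak law of large numbers and a diagonal subsequence |

If Schoenberg's theorem or Hermite completeness is granted for free, the proof in [5] and the layerwise proof are also short. Our gain is that the step they cite is proved outright in three short paragraphs, using no special functions and no Fourier or complex analysis.

Completeness does contain the difficulty of the layerwise proof, since it is essentially equivalent to the series expansion for one layer. Proposition 2 gives one direction. For the other, suppose $g\in L^2(\gamma)$ is orthogonal to all polynomials. Every $\xi$-derivative of the bivariate Gaussian density at $\xi=0$ is a polynomial times that density, so all derivatives of $\mathbb E[g(u)g(v)]$ vanish at $0$. If this function is a power series on $[-1,1]$, it is identically zero, and $\xi=1$ gives $g=0$. Completeness is thus a consequence of our argument rather than an input to it.

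Finally, the deep architecture enters only through Lemma 1. The same proof therefore applies to any architecture whose kernel is a continuous function of $\xi$ that is PSD in every input dimension. Continuity cannot be dropped: the indicator of $\xi=1$ is PSD in every dimension, but by Lemma 1 it is not the kernel of any FCN.

## References

[1] J. Lee et al. "Deep Neural Networks as Gaussian Processes". In: *ICLR*. 2018.

[2] A. Jacot, F. Gabriel, and C. Hongler. "Neural Tangent Kernel: Convergence and Generalization in Neural Networks". In: *NeurIPS*. 2018.

[3] J. Lee et al. "Wide Neural Networks of Any Depth Evolve as Linear Models Under Gradient Descent". In: *NeurIPS*. 2019.

[4] J. B. Simon, S. Anand, and M. R. DeWeese. "On the Power of Shallow Learning". Preprint. 2021.

[5] J. B. Simon, S. Anand, and M. R. DeWeese. "Reverse Engineering the Neural Tangent Kernel". In: *ICML*. 2022. arXiv:2106.03186.

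[6] I. J. Schoenberg. "Positive definite functions on spheres". In: *Duke Mathematical Journal* 9.1 (1942).

[7] A. Daniely, R. Frostig, and Y. Singer. "Toward Deeper Understanding of Neural Networks: The Power of Initialization and a Dual View on Expressivity". In: *NeurIPS*. 2016. arXiv:1602.05897.

[8] T. Liang and H. Tran-Bach. "Mehler's Formula, Branching Process, and Compositional Kernels of Deep Neural Networks". 2020. arXiv:2004.04767.

[9] J. P. R. Christensen and P. Ressel. "Functions operating on positive definite matrices and a theorem of Schoenberg". In: *Transactions of the AMS* 243 (1978), 89–95.

[10] A. Khare. "The entrywise calculus and dimension-free positivity preservers, with an Appendix on sphere packings". 2025. arXiv:2511.08406.

[11] S. S. Damase and J. E. Pascoe. "Complete discrete Schoenberg-Delsarte theory for homogeneous spaces". 2026. arXiv:2602.09010.

[12] G. Yang and H. Salman. "A Fine-Grained Spectral Perspective on Neural Networks". 2019. arXiv:1907.10599.

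[13] S. Bernstein. "Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités". In: *Communications of the Kharkov Mathematical Society* 13 (1912).

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] W. Feller. *An Introduction to Probability Theory and Its Applications*. Vol. I, 3rd ed., Chapter XI. Wiley, 1968.

[16] D. Khoshnevisan. "Schoenberg's Theorem via the law of large numbers". 2005. arXiv:math/0504603.
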